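\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{counterex}{Counter-example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gh}{\widehat{\mathcal{G}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\prox}{\mathrm{Prox}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Smoothed Duality Gap Is Necessary for Black-Box Stopping\\ under Strong Metric Sub-Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

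\begin{document}
\maketitle

\begin{abstract}
Walwil and Fercoq showed that, under an error bound, a small smoothed duality gap is a sufficient reason to stop a method for $\min\{f(x):Ax=b\}$. We prove a converse that holds for every history of oracle calls, on every problem whose saddle point is unique and satisfies a Karush--Kuhn--Tucker error bound with some constant $\gamma_0$. The criteria we consider see finitely many values, subgradients and proximal points of $f$, and products with $A$ and $A^T$. They do not use the dimension, and they rely on a lower estimate $\gamma<\gamma_0$. Let $\Gh$ be the smallest bound on the smoothed gap, with smoothing parameter $\gamma$, that is obtained by combining the answers. If $\Gh$ is below a threshold, which is infinite when the error bound is global, then the set of optimal values compatible with the answers has diameter between $(1-\gamma/\gamma_0)\Gh/22$ and $6\Gh$. Hence no such criterion can improve on a test based on $\Gh$ by more than a factor $265/(1-\gamma/\gamma_0)$ in accuracy. The dependence of the lower bound on $1-\gamma/\gamma_0$ is sharp. Examples show that the converse fails for the Karush--Kuhn--Tucker error, for the projected duality gap, for the smoothed gap of the last iterate, and for problems with several saddle points.

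\medskip
\noindent\textbf{Keywords} Convex optimization $\cdot$ Stopping criteria $\cdot$ Smoothed duality gap $\cdot$ Metric sub-regularity $\cdot$ Lower bounds

\noindent\textbf{Mathematics Subject Classification} 90C25 $\cdot$ 90C46 $\cdot$ 90C60
\end{abstract}

\section{Introduction}

Suppose that a solver has run for a while and that we have kept every answer it received about the problem. How well do these answers determine the optimal value? No stopping criterion can promise more than they do. In this paper we answer the question, up to a constant factor, for sufficiently regular problems of the form
\begin{equation}\tag{$\mathcal P$}
\min_{x\in\X}\ f(x)\qquad\text{subject to}\qquad Ax=b,
\end{equation}
where $f$ is proper, convex and lower semi-continuous. We write $\nu$ for the optimal value and $\Lag(x,y)=f(x)+\ip{Ax-b}{y}$ for the Lagrangian.

Walwil and Fercoq \cite{WF} compare three computable measures for this problem. They are the \emph{Karush--Kuhn--Tucker (KKT) error} $\K$, the \emph{projected duality gap} (PDG) $\D$, and the self-centered \emph{smoothed duality gap} (SDG) $\G_\beta$ of \cite{TFC,Fer}. Under metric sub-regularity with constant $\gamma$, respectively a quadratic error bound of $\G_\beta$ with constant $\eta$, the proofs of their Theorems 2 and 3 give
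\begin{align}
f(x)-\nu&\le \tfrac{2}{\gamma}\K(z)+\|y\|\sqrt{\K(z)},\label{eq:WFkkt}\\
f(x)-\nu&\le \big(1+2\sqrt{\beta/\eta}\big)\G_\beta(z)+\|y\|\sqrt{2\beta\,\G_\beta(z)}\label{eq:WFsdg}
\end{align}
at $z=(x,y)$. Their Theorem 4 is a similar bound in terms of $\sqrt{\D(z)}$. In their experiments the SDG stops first. This leaves open whether a fourth measure, or a test that uses the whole history, could stop much earlier still.

Several later results are related to this question. Ding, Lu and Yang \cite{DLY} prove that metric sub-regularity and quadratic growth of a localized smoothed gap are locally equivalent. Jiang, Tang and Zhang \cite{JTZ} and Lin and Zhang \cite{LZ} give certificates, built from affine minorants, that are sufficient under quadratic growth. Necessity is known for other kinds of prior information. The closest work is that of Nemirovski, Onn and Rothblum \cite{NOR}: on a known bounded domain, a method that can guarantee its accuracy possesses a certificate made of convex combinations of its answers. Gladin \cite[Theorem 4]{Gla} identifies the best lower bound supported by compressed records when a quadratic regularizer is known and one direction of the space is unused. For linear systems with a known eigenvalue bound, Gauss--Radau quadrature plays this role \cite{GM}. Measuring information by the set of compatible instances is the viewpoint of information-based complexity \cite{TWW} and of subgame perfect methods \cite{GSW}.

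An error bound is harder to handle than a bounded domain or a regularizer. It is a statement about the unknown solution, and the usual adversary, the cutting-plane model, need not satisfy it. Nor need a small perturbation of the true problem. To our knowledge, no lower bound of the kind proved here was known under the assumptions of \cite{WF}. Our idea is to move the optimal value in such a way that, around its own solution, the new problem is a rescaled copy of the old one.

\subsection{Our contributions and paper organization}

\begin{enumerate}
\item Sections \ref{sec:back} and \ref{sec:meas} recall the tools and the three measures, and describe the black-box model.
\item Section \ref{sec:sdg} defines the \emph{explored gap} $\Gh_\gamma$. It is the best bound on the SDG that follows from combining the answers, and it needs no new oracle call.
\item Section \ref{sec:og} contains the main result, Theorem \ref{thm:main}. Let the problem be strongly metrically sub-regular with constant $\gamma_0$ on a ball of radius $\rho\le\infty$, and let $\gamma<\gamma_0$. If $\Gh_\gamma<\gamma\rho^2/2$, then the uncertainty $\W_\gamma$ on the optimal value, among problems of any dimension that have constant $\gamma$ and give the same answers, satisfies
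\[
\frac{1-\gamma/\gamma_0}{22}\,\Gh_\gamma\ \le\ \W_\gamma\ \le\ 6\,\Gh_\gamma .
\]
The upper bound is a variant of \eqref{eq:WFsdg}. The lower bound is the new part. It holds for each problem and each history, and not only in the worst case.
\item Section \ref{sec:comp} shows that the theorem is specific to the explored gap. The KKT error loses a factor $\|A\|/\gamma$, and no more after one extra proximal step. The PDG loses an unbounded factor. Testing only the last iterate can turn a wait of $O(\kappa)$ iterations into one of $\Omega(\kappa^2)$, where $\kappa$ is the condition number. Uniqueness of the saddle point cannot be dropped.
\item Appendix \ref{app:qp} shows how to approximate $\Gh_\gamma$ within a constant factor by convex quadratic programs.
\end{enumerate}

\subsection{Notations}

The spaces $\X$ and $\Y$ are Euclidean, and product spaces carry the Euclidean norm. We write $P=(f,A,b)$ for a problem, $z=(x,y)$ for a primal-dual point, and $z^\star=(x^\star,y^\star)$ for a saddle point. The conjugate of $f$ is $f^*$, and $\prox_{\tau f}(u)$ is the minimizer of $f+\frac1{2\tau}\|\cdot-u\|^2$. A \emph{residual} of $P$ at $z$ is a vector
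\[
v=(s,r)=(a+A^Ty,\ Ax-b)\qquad\text{with } a\in\partial f(x).
\]

\section{Background}\label{sec:back}

\begin{proposition}[{\cite[Theorem 21.1]{Roc70}}]\label{prop:alt}
Let $g_0,g_1$ be finite convex functions on a convex set $C$. If $\max(g_0,g_1)\ge0$ on $C$, then some convex combination of $g_0$ and $g_1$ is non-negative on $C$.
\end{proposition}

\begin{proposition}[\cite{Roc76}]\label{prop:res}
The operator $F(z)=(\partial f(x)+A^Ty)\times\{b-Ax\}$ is maximal monotone. Its zeros are the saddle points, and they form a convex set. For every $z$ and $\beta>0$ there is a unique $z'$ with $\beta(z-z')\in F(z')$. If a saddle point exists, the iterates of the map $z\mapsto z'$ converge to one.
\end{proposition}

\section{Optimality measures}\label{sec:meas}

\begin{definition}[{\cite[Definition 5]{WF}}]
A point $x$ is an \emph{$\varepsilon$-solution} if $|f(x)-\nu|\le\varepsilon$ and $\|Ax-b\|\le\varepsilon$.
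\end{definition}

\begin{definition}[{\cite[Definitions 7--10 and Proposition 8]{WF}}]
The KKT error $\K(z)$ is the smallest squared norm of a residual at $z$, and is $+\infty$ if there is none. With $a$ the projection of $-A^Ty$ onto $\dom f^*$, the PDG is
\[
\D(z)=|f(x)+f^*(a)+\ip by|^2+\|a+A^Ty\|^2+\|Ax-b\|^2 .
\]
The SDG with smoothing parameter $\beta>0$ is
\begin{equation}\label{eq:sdg}
\G_\beta(z)=\sup_{x'}\Big[f(x)-f(x')+\ip{A^Ty}{x-x'}-\frac\beta2\|x-x'\|^2\Big]+\frac{\|Ax-b\|^2}{2\beta}.
\end{equation}
\end{definition}

For $x\in\dom f$, the supremum in \eqref{eq:sdg} is attained at $p=\prox_{f/\beta}(x-A^Ty/\beta)$. Moreover, $\beta(x-p)-A^Ty\in\partial f(p)$, and the supremum is at least $\frac\beta2\|x-p\|^2$ \cite[Lemmas 5 and 6]{WF}.

\subsection{Transcripts}

\begin{definition}[Transcript]
A \emph{transcript} $T$ of $P$ consists of:
\begin{itemize}
\item the vector $b$, and finitely many points $x_i\in\dom f$, $i\in I$, with $f(x_i)$ and $Ax_i$;
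\item a subgradient $a_j\in\partial f(x_j)$ for each $j$ in a non-empty set $J\subseteq I$;
\item a subspace $V\subseteq\Y$, with $A^Ty$ for all $y\in V$;
\item any number of further products $Ax$.
\end{itemize}
\end{definition}

Points may be repeated, and they may have been chosen by any algorithm. The subspace $V$ is the span of the vectors to which $A^T$ was applied. A call $p=\prox_{\tau f}(u)$ is recorded as the point $p$ with the subgradient $(u-p)/\tau$. The transcript also determines $f^*(a_j)=\ip{a_j}{x_j}-f(x_j)$. Structural knowledge, such as a formula for $f$ or for $\dom f^*$, is not part of the model.

\begin{definition}[Consistency]
A problem $(\tilde f,\tilde A,b)$ with primal space $\X\times\R^d$, $d\ge0$, and dual space $\Y$ is \emph{consistent} with $T$ if it gives the same answers once primal vectors are padded with zeros. That is,
\[
\tilde f(x_i,0)=f(x_i),\qquad (a_j,0)\in\partial\tilde f(x_j,0),\qquad \tilde A(x,0)=Ax,\qquad \tilde A^Ty=(A^Ty,0)
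\]
for all $i\in I$, all $j\in J$, all recorded products $Ax$ and all $y\in V$.
\end{definition}

Allowing $d>0$ expresses that the criterion does not use the dimension. We need only $d\le1$, and Remark \ref{rem:dim} shows that $d=0$ suffices for proximal methods with an explicit matrix.

\section{Explored Smoothed Duality Gap}\label{sec:sdg}

From now on we fix $\gamma>0$, which serves both as the assumed regularity constant and as the smoothing parameter.

\begin{definition}[Certificate]
A \emph{certificate} for $P$ is a tuple $c=(x,y,a,\varphi,\psi)$ with real numbers $\varphi\ge f(x)$ and $\psi\ge f^*(a)$. We attach to it $z=(x,y)$, $v=(s,r)=(a+A^Ty,Ax-b)$ and
\[
\sigma=\varphi+\psi-\ip ax\ge0,\qquad g(c)=\sigma+\frac{\|v\|^2}{2\gamma}.
\]
\end{definition}

The certificates form a convex set. The next lemma is implicit in the proofs of \cite[Theorems 7 and 8]{WF}.

\begin{lemma}\label{lem:fenchel}
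Every certificate satisfies $\G_\gamma(z)\le g(c)$. Equality holds for $\varphi=f(x)$, $a=\gamma(x-p)-A^Ty$ and $\psi=f^*(a)$, where $p=\prox_{f/\gamma}(x-A^Ty/\gamma)$.
\end{lemma}

\begin{proof}
Since $-f(x')\le\psi-\ip a{x'}$, the bracket in \eqref{eq:sdg} with $\beta=\gamma$ is at most
\[
\sigma+\ip s{x-x'}-\frac\gamma2\|x-x'\|^2\le\sigma+\frac{\|s\|^2}{2\gamma}.
\]
For the stated choice, both inequalities are equalities at $x'=p$.
\end{proof}

\begin{definition}[Explored gap]
A certificate is \emph{explored} if $y\in V$ and
\[
(x,\varphi)=\sum_{i\in I}\lambda_i\big(x_i,f(x_i)\big),\qquad (a,\psi)=\sum_{j\in J}\mu_j\big(a_j,f^*(a_j)\big)
\]
for some probability vectors $\lambda$ and $\mu$. The \emph{explored gap} $\Gh_\gamma(T)$ is the minimum of $g(c)$ over the explored certificates.
\end{definition}

The minimum is attained, because the minimization in $y$ is a projection onto a subspace and the weights range over a compact set. It depends only on $T$. By Lemma \ref{lem:fenchel},
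\begin{equation}\label{eq:sandwich}
\min_{\mathrm{conv}\{x_i\}\times V}\G_\gamma\ \le\ \Gh_\gamma(T)\ \le\ \G_\gamma(z)
\end{equation}
for every point $z$ whose SDG was evaluated with calls recorded in $T$.

Given a saddle point $z^\star$, we define the primal and dual \emph{excess} of a certificate by
\[
e_P=\varphi+\ip{y^\star}{r}-\nu,\qquad e_D=\nu+\psi-\ip a{x^\star},\qquad e=e_P+e_D .
\]
They are affine in $c$. They are non-negative, because $\Lag(x,y^\star)\ge\nu$ and $f^*(a)\ge\ip a{x^\star}-f(x^\star)$.

\begin{lemma}\label{lem:ident}
Let $\Lambda=\varphi+\ip yr$. Then
\[
\nu=\Lambda+\ip{y^\star-y}{r}-e_P=\Lambda-\sigma+\ip s{x^\star-x}+e_D .
\]
In particular, $|e-\sigma|\le\|v\|\,\|z-z^\star\|$.
\end{lemma}

\begin{proof}
The first equality is the definition of $e_P$. Since $Ax^\star=b$, we have $\ip s{x^\star-x}=\ip a{x^\star-x}-\ip yr$. Hence $\Lambda-\sigma+\ip s{x^\star-x}=\ip a{x^\star}-\psi$, which gives the second. Subtracting the two expressions gives $e-\sigma=\ip{y^\star-y}{r}+\ip s{x-x^\star}$.
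\end{proof}

\section{Optimality Gap Bounds}\label{sec:og}

\subsection{Regularity assumption}

We fix a radius $\rho\in(0,+\infty]$ and put $\bar g=\gamma\rho^2/2$.

\begin{definition}[Regularity]\label{def:reg}
A problem is \emph{$\gamma$-regular} if it has a saddle point $z^\star$ such that
\begin{equation}\label{eq:reg}
\|z-z^\star\|\le\|v\|/\gamma\qquad\text{whenever $v$ is a residual at $z$ and }\|v\|<\gamma\rho .
\end{equation}
\end{definition}

The saddle point is then unique, and the problem is $\gamma'$-regular for every $\gamma'<\gamma$. For $\rho=+\infty$ this is Assumption 1 of \cite{WF} for a unique saddle point, up to the choice of norm on $\X\times\Y$. For finite $\rho$ it is equivalent to $\sqrt{\K(z)}\ge\gamma\|z-z^\star\|$ on the ball $\|z-z^\star\|\le\rho$, which is strong metric sub-regularity (Appendix \ref{app:local}). By \cite{Rob}, it holds for some $\gamma$ and $\rho$ whenever $f$ is piecewise linear-quadratic and the saddle point is unique. This covers least squares, quadratic programs and basis pursuit with a unique primal-dual solution.

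\begin{definition}[Uncertainty and validity]
The \emph{uncertainty} $\W_\gamma(T)$ is the diameter of the set of optimal values of the $\gamma$-regular problems consistent with $T$. A \emph{stopping criterion} is any map that receives $\varepsilon$, $T$ and a recorded point $x_i$, and decides whether to stop. It is \emph{$\gamma$-valid} if it stops only when $(x_i,0)$ is an $\varepsilon$-solution of every $\gamma$-regular problem consistent with $T$.
\end{definition}

We put no limit on the memory or the computing time of a criterion.

\subsection{Upper bound}

The first lemma is a Br{\o}ndsted--Rockafellar type argument.

\begin{lemma}\label{lem:dist}
If $P$ is $\gamma$-regular and $g(c)<\bar g$, then $\|z-z^\star\|^2\le 8g(c)/\gamma$.
\end{lemma}

\begin{proof}
Take $z'$ with $\gamma(z-z')\in F(z')$ and put $d=\|z-z'\|$. Thus $a'=\gamma(x-x')-A^Ty'\in\partial f(x')$ and $Ax'-b=\gamma(y'-y)$. Adding $\varphi\ge f(x')+\ip{a'}{x-x'}$ and $\psi\ge\ip a{x'}-f(x')$ gives
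\[
\sigma\ge\ip{a'-a}{x-x'}=\gamma d^2-\ip s{x-x'}-\ip r{y'-y}\ge\gamma d^2-\|v\|d .
\]
Therefore $g(c)\ge\gamma d^2/2$, and so $d<\rho$. The point $z'$ has a residual of norm $\gamma d<\gamma\rho$. Hence $\|z'-z^\star\|\le d$ and $\|z-z^\star\|\le2d$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $c$ be an explored certificate with $g(c)<\bar g$, and let $D=\sqrt{8g(c)/\gamma}$. The optimal value of every $\gamma$-regular problem consistent with $T$ lies in the interval
\[
[\nu_-,\nu_+]=\big[\Lambda-\sigma-D\|s\|,\ \Lambda+D\|r\|\big],
\]
whose length is at most $6g(c)$.
\end{proposition}

\begin{proof}
After padding, $c$ is a certificate for each such problem, with the same $\Lambda$, $\sigma$, $\|s\|$ and $\|r\|$. Lemmas \ref{lem:ident} and \ref{lem:dist} give the inclusion. Write $g=g(c)$ and $Q=\|v\|^2/(2\gamma)\in[0,g]$, so that $\|v\|D=4\sqrt{Qg}$. The length is at most $g-Q+4\sqrt{2Qg}$. This expression increases with $Q$ on $[0,g]$, so it is at most $4\sqrt2\,g\le 6g$.
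\end{proof}

\subsection{Lower bound}

In this subsection $P$ is $\gamma_0$-regular with $\gamma_0>\gamma$, and $T$ is a transcript of $P$. We set
\[
\delta=1-\frac{\gamma}{\gamma_0},\qquad \theta=\frac{\delta}{11},\qquad \alpha=\frac\gamma5 .
\]
The function $g$ need not be convex. We first bound it by a convex function, so that we can use duality.

\begin{lemma}\label{lem:convexify}
Every certificate satisfies $\min(g(c),\bar g)\le 2\big(e+\|v\|^2/\alpha\big)$.
\end{lemma}

\begin{proof}
Suppose first that $g=g(c)<\bar g$, and let $Q=\|v\|^2/(2\gamma)$. Lemmas \ref{lem:ident} and \ref{lem:dist} give
\[
g=\sigma+Q\le e+Q+4\sqrt{Qg}\le e+9Q+g/2 .
\]
Hence $g\le2e+9\|v\|^2/\gamma$, which implies the claim.

Now suppose that $g(c)\ge\bar g$. The certificate $c^\star=(x^\star,y^\star,-A^Ty^\star,f(x^\star),f^*(-A^Ty^\star))$ has $e=0$, $v=0$ and $g=0$. For $\tau\in[0,1]$, the certificate $(1-\tau)c^\star+\tau c$ has excess $\tau e$ and vector $\tau v$. By continuity, $g$ takes every value in $[0,\bar g)$ along this segment. By the first case, each of these values is at most $2(e+\|v\|^2/\alpha)$.
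\end{proof}

The next lemma says that a large explored gap leaves room near the solution, either above or below the optimal value.

\begin{lemma}[Separation]\label{lem:sep}
There exist $\hat y\in\Y$, $\hat x\in\X$ and $h_P,h_D\ge0$ such that:
\begin{enumerate}
\item[(i)] $\Lag(x_i,\hat y)\ge\nu+h_P$ for all $i\in I$, and $\alpha\|\hat y-y^\star\|^2\le h_P$;
\item[(ii)] $\ip{a_j}{\hat x}-f^*(a_j)\le\nu-h_D$ for all $j\in J$, $A\hat x-b\in V^\perp$, and $\alpha\|\hat x-x^\star\|^2\le h_D$;
\item[(iii)] $h_P+h_D\ge\frac12\min(\Gh_\gamma(T),\bar g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c$ minimize the convex function $e+\|v\|^2/(2\alpha)$ of $(\lambda,\mu,y)$ over the explored certificates. The minimum is attained for the same reason as in the definition of $\Gh_\gamma$. Put
\[
\hat y=y^\star+\frac r\alpha,\qquad \hat x=x^\star-\frac s\alpha,\qquad h_P=e_P+\frac{\|r\|^2}\alpha,\qquad h_D=e_D+\frac{\|s\|^2}\alpha .
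\]
The two norm bounds follow from $e_P,e_D\ge0$, and (iii) follows from Lemma \ref{lem:convexify}.

At a minimizer over a simplex, each partial derivative is at least the weighted average of all of them. Writing $r=\sum_i\lambda_i(Ax_i-b)$, the derivative in $\lambda_i$ is $\Lag(x_i,\hat y)$. Its average is $\varphi+\ip{\hat y}r=\nu+h_P$. This proves (i).

Optimality in $y\in V$ gives $s\perp A^TV$. Hence $A\hat x-b=-As/\alpha\in V^\perp$ and $\ip sa=\|s\|^2$. The derivative in $\mu_j$ is $f^*(a_j)-\ip{a_j}{\hat x}$. Its average is $\psi-\ip a{x^\star}+\|s\|^2/\alpha=h_D-\nu$. This proves (ii).
\end{proof}

Both constructions below end with the same estimate.

\begin{lemma}\label{lem:close}
Let $N,R\ge0$ and $t\in[0,\theta]$. Suppose that $t=\theta$ or that $\alpha R^2\le N^2/\gamma+\sqrt2RN$. Then
\[
\frac N{\gamma_0}+\sqrt2(\theta-t)R\le\frac{(1-t)N}\gamma .
\]
\end{lemma}

\begin{proof}
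If $t<\theta$, solving the quadratic inequality gives $\sqrt2R\le(5+\sqrt{35})N/\gamma\le11N/\gamma$. In both cases the left-hand side is therefore at most
\[
\big(1-\delta+11(\theta-t)\big)N/\gamma=(1-11t)N/\gamma.\qedhere
\]
\end{proof}

\begin{proposition}[Raising the optimal value]\label{prop:raise}
There is a $\gamma$-regular problem $P^+=(f^+,A,b)$ on $\X$ that is consistent with $T$ and has optimal value $\nu+\theta h_P$.
\end{proposition}

\begin{proof}
Write $h=h_P$ and $R=\sqrt{h/\alpha}\ge\|\hat y-y^\star\|$. Define
\[
\ell(x)=\nu+h-\ip{\hat y}{Ax-b},\qquad f_t=(1-t)f+t\ell,\qquad f^+=\max(f_0,f_\theta).
\]
The function $f^+$ is proper, convex and lower semi-continuous, with the same domain as $f$.

\emph{Consistency.} By Lemma \ref{lem:sep}(i), $\ell(x_i)\le f(x_i)$. Thus $f^+\ge f$, with equality at every $x_i$. It follows that $a_j\in\partial f^+(x_j)$.

\emph{Saddle point.} Let $y^+=(1-\theta)y^\star+\theta\hat y$. For every $x$,
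\[
f^+(x)+\ip{y^+}{Ax-b}\ge(1-\theta)\Lag(x,y^\star)+\theta(\nu+h)\ge\nu+\theta h .
\]
Equality holds at the feasible point $x^\star$. So $z^+=(x^\star,y^+)$ is a saddle point, with value $\nu+\theta h$.

\emph{Regularity.} Let $\tilde v=(a^++A^Ty,r)$ be a residual of $P^+$ at $z=(x,y)$, with $\|\tilde v\|<\gamma\rho$. Apply Proposition \ref{prop:alt} on $\dom f$ to the functions $f_0$ and $f_\theta$, each diminished by $f^+(x)+\ip{a^+}{\cdot-x}$. We obtain $t\in[0,\theta]$ with $f_t\ge f^+(x)+\ip{a^+}{\cdot-x}$. Hence $f_t(x)=f^+(x)$ and
\[
a^+=(1-t)a-tA^T\hat y\qquad\text{for some }a\in\partial f(x).
\]
Define $y'$ by $y=(1-t)y'+t\hat y$, and put $s=a+A^Ty'$. Then $\tilde v=((1-t)s,r)$. So $(s,r)$ is a residual of $P$ at $z'=(x,y')$, and its norm is at most $N=\|\tilde v\|/(1-t)$. Since $1-t\ge1-\delta=\gamma/\gamma_0$, we have $N<\gamma_0\rho$. The regularity of $P$ gives $\|z'-z^\star\|\le N/\gamma_0$. From
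\[
z-z^+=\big(x-x^\star,\ (1-t)(y'-y^\star)\big)-(\theta-t)\big(0,\ \hat y-y^\star\big)
\]
we get $\|z-z^+\|\le N/\gamma_0+(\theta-t)R$.

Suppose that $t<\theta$. Then $f_t(x)=f^+(x)$ forces $f(x)\ge\ell(x)$, that is, $h\le f(x)-\nu+\ip{\hat y}r$. Also, $f(x)-\nu\le\ip a{x-x^\star}=\ip s{x-x^\star}-\ip{y'}r$. Therefore
\[
\alpha R^2=h\le\ip s{x-x^\star}+\ip{y^\star-y'}r+\ip{\hat y-y^\star}r\le\frac{N^2}{\gamma_0}+RN .
\]
So Lemma \ref{lem:close} applies for every $t\in[0,\theta]$, and it gives $\|z-z^+\|\le(1-t)N/\gamma=\|\tilde v\|/\gamma$.
\end{proof}

The second construction is dual to the first. It adds one variable, which mixes the original problem with the point $\hat x$ at a reduced price.

\begin{proposition}[Lowering the optimal value]\label{prop:lower}
There is a $\gamma$-regular problem $P^-=(f^-,A^-,b)$ on $\X$ or $\X\times\R$ that is consistent with $T$, has optimal value $\nu-\theta h_D$, and satisfies $\|A^-\|\le\sqrt2\|A\|$.
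\end{proposition}

\begin{proof}
Write $h=h_D$. If $h=0$, take $P^-=P$. Otherwise put $R=\sqrt{h/\alpha}\ge\|\hat x-x^\star\|$ and $w=A\hat x-b$. We parametrize the slab $\X\times[0,\theta R]$ by $(x',t)\in\X\times[0,\theta]$, through
\[
(x,u)=\big((1-t)x'+t\hat x,\ tR\big).
\]
Define
\[
f^-(x,u)=(1-t)f(x')+t(\nu-h),\qquad A^-(x,u)=Ax-\frac uR\,w,
\]
with $f^-=+\infty$ outside the slab. On the slab, $f^-$ is the perspective of $f$ composed with an affine map, plus a linear term. It is therefore convex, and it is proper and lower semi-continuous because $\theta<1$. We have $\|w\|\le\|A\|R$, so $\|A^-\|\le\sqrt2\|A\|$. On the slab,
\begin{equation}\label{eq:copy}
A^-(x,u)-b=(1-t)(Ax'-b).
\end{equation}

\emph{Consistency.} We have $f^-(x,0)=f(x)$ and $A^-(x,0)=Ax$ for all $x$. Also $(A^-)^Ty=(A^Ty,-\ip wy/R)$, and $w\perp V$. The affine function $m_j=\ip{a_j}{\cdot}-f^*(a_j)$ satisfies $m_j\le f$, and $m_j(\hat x)\le\nu-h$ by Lemma \ref{lem:sep}(ii). Hence
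\[
f^-(x,u)\ge(1-t)m_j(x')+t\,m_j(\hat x)=m_j(x),
\]
with equality at $(x_j,0)$. Thus $(a_j,0)\in\partial f^-(x_j,0)$.

\emph{Saddle point.} By \eqref{eq:copy}, the Lagrangian of $P^-$ at the multiplier $y^\star$ equals
\[
(1-t)\Lag(x',y^\star)+t(\nu-h)\ge\nu-\theta h .
\]
Equality holds at $(x',t)=(x^\star,\theta)$, which is feasible. So $z^-=((1-\theta)x^\star+\theta\hat x,\ \theta R,\ y^\star)$ is a saddle point, with value $\nu-\theta h$.

\emph{Regularity.} Let $(a,\xi)\in\partial f^-(x,u)$ and $y\in\Y$. The corresponding residual at $z=(x,u,y)$ is
\[
\tilde v=\big(s,\ q,\ (1-t)r\big),\qquad s=a+A^Ty,\quad q=\xi-\ip wy/R,\quad r=Ax'-b .
\]
Suppose that $\|\tilde v\|<\gamma\rho$. As before, $N=\|\tilde v\|/(1-t)$ is smaller than $\gamma_0\rho$, and $\|(s,q,r)\|\le N$. The subgradient inequality says that $(x',t)$ minimizes
\begin{equation}\label{eq:Phi}
(x'',t'')\mapsto(1-t'')\big(f(x'')-\ip a{x''}\big)+t''\big(\nu-h-\ip a{\hat x}-\xi R\big)
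\end{equation}
over $\X\times[0,\theta]$. Fixing $t''=t$ shows that $a\in\partial f(x')$. So $(s,r)$ is a residual of $P$ at $z'=(x',y)$, and $\|z'-z^\star\|\le N/\gamma_0$. From
\[
z-z^-=\big((1-t)(x'-x^\star),\ 0,\ y-y^\star\big)-(\theta-t)\big(\hat x-x^\star,\ R,\ 0\big)
\]
we get $\|z-z^-\|\le N/\gamma_0+\sqrt2(\theta-t)R$.

Suppose that $t<\theta$. Then the slope of \eqref{eq:Phi} in $t''$ at $x''=x'$ is non-negative, that is,
\[
h\le\nu-f(x')+\ip a{x'-\hat x}-\xi R=\nu-f(x')-\ip yr+\ip s{x'-\hat x}-qR .
\]
Since $\nu-f(x')\le\ip{y^\star}r$, we obtain
\[
\alpha R^2=h\le\ip{y^\star-y}r+\ip s{x'-x^\star}+\ip s{x^\star-\hat x}-qR\le\frac{N^2}{\gamma_0}+\sqrt2RN .
\]
So Lemma \ref{lem:close} applies for every $t\in[0,\theta]$, and it gives $\|z-z^-\|\le\|\tilde v\|/\gamma$.
\end{proof}

\subsection{Final bounds}

\begin{theorem}\label{thm:main}
Let $P$ be $\gamma_0$-regular, let $0<\gamma<\gamma_0$, and put $\delta=1-\gamma/\gamma_0$. For every transcript $T$ of $P$,
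\[
\W_\gamma(T)\ \ge\ \frac\delta{22}\,\min\Big(\Gh_\gamma(T),\ \frac{\gamma\rho^2}2\Big).
\]
If $\Gh_\gamma(T)<\gamma\rho^2/2$, then also $\W_\gamma(T)\le6\,\Gh_\gamma(T)$.
\end{theorem}

\begin{proof}
The optimal values of $P^+$ and $P^-$ differ by $\theta(h_P+h_D)$, so Lemma \ref{lem:sep}(iii) gives the lower bound. The upper bound is Proposition \ref{prop:upper}.
\end{proof}

The theorem singles out one criterion, which we call the \emph{explored SDG test}. Take the interval $[\nu_-,\nu_+]$ of an explored certificate that minimizes $g$. Stop at $x_i$ if
\[
\Gh_\gamma(T)<\bar g,\qquad \|Ax_i-b\|\le\varepsilon,\qquad \nu_+-\varepsilon\le f(x_i)\le\nu_-+\varepsilon .
\]
This test is $\gamma$-valid by Proposition \ref{prop:upper}.

\begin{corollary}\label{cor:stop}
In the setting of Theorem \ref{thm:main}, let $\varepsilon<\delta\gamma\rho^2/88$. Suppose that some $\gamma$-valid criterion stops at $(T,x_i)$ with accuracy $\varepsilon$. Then:
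\begin{enumerate}
\item[(i)] $\Gh_\gamma(T)\le44\varepsilon/\delta$, and so some $z\in\mathrm{conv}\{x_k:k\in I\}\times V$ has $\G_\gamma(z)\le44\varepsilon/\delta$;
\item[(ii)] the explored SDG test with accuracy $265\varepsilon/\delta$ also stops at $(T,x_i)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The optimal value of every consistent $\gamma$-regular problem is within $\varepsilon$ of $f(x_i)$, so $\W_\gamma(T)\le2\varepsilon$. Theorem \ref{thm:main} gives $\min(\Gh_\gamma(T),\bar g)\le44\varepsilon/\delta<\bar g$. With \eqref{eq:sandwich}, this proves (i). The interval $[\nu_-,\nu_+]$ contains $\nu$ and has length at most $264\varepsilon/\delta$. Both of its ends are thus within $265\varepsilon/\delta$ of $f(x_i)$, which proves (ii).
\end{proof}

\begin{remark}[Explicit matrix, fixed dimension]\label{rem:dim}
Suppose that $V=\Y$ and $J=I$, as for a proximal method that knows $A$. Then $w=0$, and we may replace $f^-$ by $\tilde f(x)=\min_uf^-(x,u)$. This function is convex and lower semi-continuous, and $m_j\le\tilde f\le f$. So $(\tilde f,A,b)$ is consistent with $T$. If $a\in\partial\tilde f(x)$ and $u$ attains the minimum, then $(a,0)\in\partial f^-(x,u)$. So $(\tilde f,A,b)$ inherits the regularity of $P^-$, and it has the same optimal value. In this case the lower bound holds within the original space, with $A$ and $b$ unchanged.
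\end{remark}

\begin{remark}[Linear programs]
If $f$ is polyhedral, so are $f^+$ and $f^-$. The lower bound therefore persists if the criterion is told that the objective is polyhedral.
\end{remark}

\begin{remark}[Quadratic error bound]
Corollary \ref{cor:stop} also applies to criteria based on Assumption 2 of \cite{WF}, in its global form. Let $\rho=+\infty$. Suppose that $\G_\beta(z)\ge\frac\eta2\|z-z^\star\|^2$ for all $z$, with $\eta\le\beta$. Lemma \ref{lem:fenchel}, with $\beta$ in place of $\gamma$, gives $\G_\beta\le\K/(2\beta)$. So $P$ is $\gamma_0$-regular with $\gamma_0=\sqrt{\beta\eta}$.

Conversely, run the proof of Lemma \ref{lem:dist} with smoothing parameter $\beta$ on a $\gamma$-regular problem. It gives $\G_\beta(z)\ge\beta d^2/2$ and $\|z-z^\star\|\le(1+\beta/\gamma)d$. For $\gamma=\gamma_0/2$, this is a quadratic error bound with constant at least $\eta/9$. Hence any criterion that is correct for the constant $\eta/9$ is $\gamma$-valid, and $\delta=1/2$.
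\end{remark}

\begin{counterex}[The factor $\delta$ is needed]
Let $\rho=+\infty$, $\X=\Y=\R$, $f=0$, $A=1$ and $b=0$, so that $\gamma_0=1$. Record $x_1=1$, $a_1=0$ and $V=\R$. Then $\Gh_\gamma(T)=1/(2\gamma)$.

Consider a consistent $\gamma$-regular problem, with optimal value $\tilde\nu$ and multiplier $\tilde y$. Its objective is non-negative, and its constraint forces the first coordinate to vanish. Regularity at the recorded point gives $y^2+1\ge\gamma^2(1+(y-\tilde y)^2)$ for all $y$. The choice $y=-\gamma^2\tilde y/(1-\gamma^2)$ yields $|\tilde y|\le(1-\gamma^2)/\gamma\le2\delta/\gamma$. Since $0\le\tilde\nu\le f(x_1)+\tilde y$, we conclude that $\W_\gamma(T)\le4\delta\,\Gh_\gamma(T)$.
\end{counterex}

\section{Comparability Bounds}\label{sec:comp}

We now ask whether another measure could replace the explored gap in Corollary \ref{cor:stop}. In all the counter-examples $\rho=+\infty$, and superscripts denote coordinates.

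\subsection{SDG -- KKT bounds}

By \eqref{eq:WFkkt}, the quantity to compare with $\varepsilon$ is $\K/\gamma$.

\begin{corollary}\label{cor:kkt}
Under the hypotheses of Corollary \ref{cor:stop}, one more proximal call gives a point $(p,y)$ with $y\in V$ and
\[
\frac{\K(p,y)}\gamma\le264\,\max\Big(1,\frac{\|A\|}\gamma\Big)\frac\varepsilon\delta .
\]
\end{corollary}

\begin{proof}
Take $z=(x,y)$ from a minimizing explored certificate. Let $\beta=\max(\|A\|,\gamma)$ and $p=\prox_{f/\beta}(x-A^Ty/\beta)$. The supremum in \eqref{eq:sdg} is non-increasing in $\beta$, so
\[
\frac\beta2\|x-p\|^2+\frac{\|r\|^2}{2\gamma}\le\G_\gamma(z)\le\frac{44\varepsilon}\delta .
\]
Therefore
\[
\K(p,y)\le\beta^2\|x-p\|^2+\big(\|r\|+\beta\|x-p\|\big)^2\le3\beta^2\|x-p\|^2+2\|r\|^2\le6\beta\,\G_\gamma(z).\qedhere
\]
\end{proof}

\begin{counterex}[The factor $\|A\|/\gamma$ is attained]
Let $\kappa\ge2$ and $t>0$. Minimize $f(x)=\frac\kappa2(x^{(1)})^2+\frac12(x^{(2)})^2$ subject to $\kappa x^{(1)}=\kappa t$. The residual map is affine and symmetric, with eigenvalues $1$ and $\kappa(1\pm\sqrt5)/2$. So $\gamma_0=1$ and $\|A\|=\kappa$.

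Record $x_1=(t,0)$, $x_2=0$, $a_2=0$ and $V=\{0\}$, and let $\varepsilon=f(x_1)=\kappa t^2/2$. In every consistent problem, $x_1$ is feasible and the objective is non-negative. So $x_1$ is an $\varepsilon$-solution, and a valid criterion may stop. Yet for every $x\in\X$,
\[
\K(x,0)\ge\kappa^2\big((x^{(1)})^2+(x^{(1)}-t)^2\big)\ge\|A\|\,\varepsilon .
\]
No number of further calls to $f$ can remove this factor while $y$ stays in $V$.
\end{counterex}

\subsection{SDG -- PDG bounds}

\begin{counterex}[No bound on the PDG]
Minimize $f(x)=tx$ subject to $x=b$, for which $\gamma_0=1$. Record $x_1=b$, $a_1=t$ and $V=\{0\}$. Then $\Gh_\gamma(T)=t^2/(2\gamma)$, and the explored SDG test stops with $\varepsilon=3t^2/\gamma$. The only explored point is $(b,0)$, where $\D=t^2(b^2+1)$. Since $b$ is arbitrary, no function of $\varepsilon$, $\gamma$ and $\|A\|$ bounds $\D$ at the time a valid criterion stops.
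\end{counterex}

\subsection{Last iterate -- explored set}

The tests in \cite{WF} are evaluated at the current iterate. The next example uses the rotation that also explains the benefit of averaging in \cite{AHLL,Fer}.

\begin{counterex}[The history is needed]
Let $f=0$, $A=\gamma_0$ and $b=0$ on $\R$, with $\gamma_0\le\varepsilon/4$. Run the primal-dual hybrid gradient method of \cite{WF} with both step sizes equal to $\sin\omega/\gamma_0$, where $0<\omega<\pi/2$. These step sizes arise, with $\omega$ of order $1/\kappa$, when a second, decoupled block of $A$ has norm $\kappa\gamma_0$. The iteration reads
\[
\bar x=x_k-y_k\sin\omega,\qquad y_{k+1}=y_k+\bar x\sin\omega,\qquad x_{k+1}=\bar x\cos^2\omega .
\]
The complex number $\zeta_k=x_k/\cos\omega+\mathrm{i}\,y_k$ satisfies $\zeta_{k+1}=\cos\omega\,e^{\mathrm{i}\omega}\zeta_k$. We start from $\zeta_0=\varepsilon/\gamma_0$, so every iterate is an $\varepsilon$-solution.

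At $k=\lceil\pi/(2\omega)\rceil$ we have $x_k\le0<x_0$. Once the iterates are recorded, the certificate with all entries zero is explored. So $\Gh_\gamma=0$, and the explored SDG test stops.

On the other hand, $\G_\beta(z)=\gamma_0^2\|z\|^2/(2\beta)$, so $\eta\le\gamma_0^2/\beta$. For every $\beta$, the right-hand side of \eqref{eq:WFsdg} at $z_k$ is then at least
\[
\frac{\gamma_0}2\|z_k\|^2\ge\frac{\varepsilon^2}{2\gamma_0}\cos^{2k+2}\omega .
\]
This exceeds $\varepsilon$ as long as $k+1<\log\big(\varepsilon/(2\gamma_0)\big)/\log(1/\cos^2\omega)$. As $\omega\to0$, the wait is of order at least $\omega^{-2}\log(\varepsilon/\gamma_0)$, against $O(\omega^{-1})$ for the explored test.
\end{counterex}

\subsection{Several saddle points}

\begin{counterex}[Uniqueness is needed]
Let $M\ge1$, $\X=\Y=\R^3$, $A=\mathrm{Id}$, $b=0$ and
\[
f(x)=2M\max(-x^{(1)},0)+x^{(3)} .
\]
The set of saddle points is $Z^\star=\{0\}\times(-\partial f(0))$, where $\partial f(0)=[-2M,0]\times\{0\}\times\{1\}$. Since $\partial f(x)\subseteq\partial f(0)$, we have $\sqrt{\K(z)}\ge\mathrm{dist}(z,Z^\star)$ for all $z$. Record
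\begin{align*}
x_1&=(1/M,0,0),& a_1&=(0,0,1),& y_1&=(0,1,-1),\\
x_2&=(0,1,0),& a_2&=(-2M,0,1),& y_2&=(2M,0,-1),
\end{align*}
with $V=\mathrm{span}(y_1,y_2)$. Note that $f(x_1)=f(x_2)=f^*(a_2)=0$.

Let $\gamma\le1$. Consider any consistent problem in which $\sqrt\K$ is at least $\gamma$ times the distance to the set of saddle points, and let $\tilde\nu$ be its optimal value. Since $A^Ty_2=-a_2$, weak duality gives $\tilde\nu\ge-f^*(a_2)=0$. There is a residual of norm at most $\sqrt2$ at $(x_1,y_1)$, so some optimal multiplier $\tilde y$ is within $\sqrt2/\gamma$ of $y_1$. As $\ip{y_1}{x_1}=0$, we get
\[
\tilde\nu\le f(x_1)+\ip{\tilde y}{x_1}\le\frac{\sqrt2}{\gamma M}.
\]
Thus $x_1$ can be certified with $\varepsilon=\sqrt2/(\gamma M)$, which is arbitrarily small.

However, the SDG stays large on the whole explored set. Let $x=\lambda x_1+(1-\lambda)x_2$ and $y=py_1+qy_2$. Every $a\in\dom f^*$ has the form $(-2Mm,0,1)$ with $m\in[0,1]$, and $f^*(a)=0$. Then $f(x)+f^*(a)-\ip ax=2\lambda m$ and
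\[
\|a+y\|^2\ge(q-m)^2+p^2+(1-p-q)^2\ge(1-m)^2/3 .
\]
By the equality case of Lemma \ref{lem:fenchel}, there is an $m\in[0,1]$ with
\[
\G_\gamma(x,y)\ge2\lambda m+\frac{(1-m)^2}6+\frac{(1-\lambda)^2}2\ge\frac1{24}.
\]
The last inequality follows by considering the cases $m\le\frac12$, $\lambda\le\frac12$, and $m,\lambda>\frac12$.
\end{counterex}

\section{Conclusion and Perspectives}

We have determined how far the stopping criteria of \cite{WF} can be improved in the black-box model, under strong metric sub-regularity with an underestimated constant:
\begin{itemize}
\item The best explored SDG, with the regularity constant as smoothing parameter, measures the uncertainty on the optimal value up to a factor that depends only on $\gamma/\gamma_0$. Neither the KKT error nor the PDG has this property.
\item Moving from the last iterate to the best explored point can save a factor of the order of the condition number in iterations. Any further change of criterion saves only a bounded factor in accuracy.
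\end{itemize}
Some questions remain:
\begin{itemize}
\item With several saddle points, the best upper and lower bounds on $\nu$ may come from distant points. Which quantity replaces $\Gh_\gamma$?
\item The functions $f^\pm$ are in general non-smooth. Does the lower bound survive when the criterion knows a Lipschitz constant of $\nabla f$?
\item Our criteria never err. Can a randomized criterion with a small failure probability do better?
\end{itemize}

\appendix

\section{Local form of the regularity assumption}\label{app:local}

Let $\rho<+\infty$. Condition \eqref{eq:reg} clearly implies $\sqrt{\K(z)}\ge\gamma\|z-z^\star\|$ on the ball $\|z-z^\star\|\le\rho$. Conversely, assume this inequality on the ball. Then $z^\star$ is an isolated saddle point, hence the only one. It suffices to show that every $v_0\in F(z_0)$ with $z_0$ outside the ball has $\|v_0\|\ge\gamma\rho$.

Fix $\beta>0$, and define $z_{k+1}$ by $v_{k+1}=\beta(z_k-z_{k+1})\in F(z_{k+1})$. Monotonicity gives $\ip{v_k-v_{k+1}}{v_{k+1}}\ge0$, so $\|v_k\|$ is non-increasing. By Proposition \ref{prop:res}, $z_k\to z^\star$. The first iterate in the ball satisfies $\|z_k-z^\star\|\ge\rho-\|v_0\|/\beta$. Hence $\|v_0\|\ge\|v_k\|\ge\gamma(\rho-\|v_0\|/\beta)$, and we let $\beta\to\infty$.

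\section{Computing the explored gap}\label{app:qp}

The quadratic program that defines $\Gh_\gamma$ need not be convex. Freezing the center of the smoothing, as in the restarts of \cite{Fer}, makes it convex.

\begin{proposition}
Let $P$ be $\gamma$-regular, and let $c$ be an explored certificate with point $(x,y)$ and $g(c)<\bar g$. Let $c^+$ minimize the convex quadratic function
\[
\Psi(c')=\varphi'+\psi'+\ip b{y'}+\ip y{r'}-\ip x{s'}+\frac{32}\gamma\|v'\|^2
\]
over the explored certificates $c'$. Then $g(c^+)<\frac34g(c)$ or $g(c)\le800\,\Gh_\gamma(T)$.
\end{proposition}

\begin{proof}
The minimum is attained, because $\ip b{y'}=\ip{x^\star}{A^Ty'}$, so that $\Psi$ depends on $y'$ only through $A^Ty'$ and is coercive in that vector. The excess of $c'$ is
\[
e'=\varphi'+\psi'+\ip b{y'}+\ip{y^\star}{r'}-\ip{x^\star}{s'}.
\]
By Lemma \ref{lem:dist},
\[
\Big|\Psi(c')-e'-\frac{32}\gamma\|v'\|^2\Big|\le\|z-z^\star\|\,\|v'\|\le\frac{g(c)}8+\frac{16}\gamma\|v'\|^2 .
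\]
Let $c^\circ$ attain $\Gh=\Gh_\gamma(T)$, and put $Q=\|v^\circ\|^2/(2\gamma)\le\Gh$. Lemmas \ref{lem:ident} and \ref{lem:dist} give $e^\circ\le\Gh-Q+4(Q\Gh)^{1/2}\le4\Gh$. From $\Psi(c^+)\le\Psi(c^\circ)$ we obtain
\[
e^++\frac{16}\gamma\|v^+\|^2\le e^\circ+\frac{48}\gamma\|v^\circ\|^2+\frac{g(c)}4\le100\,\Gh+\frac{g(c)}4 .
\]
Lemma \ref{lem:convexify}, whose proof uses only $\gamma$-regularity, yields $\min(g(c^+),\bar g)\le200\,\Gh+g(c)/2$. If $g(c^+)\ge\frac34g(c)$, the left-hand side is at least $\frac34g(c)$, and so $g(c)\le800\,\Gh$.
\end{proof}

Start from the certificate of the last iterate, once its gap is below $\bar g$, and repeat this step while it reduces $g$ by the factor $3/4$. For any target $g_0>0$, after logarithmically many convex programs and no oracle call, we hold a certificate with $g\le\max(g_0,800\,\Gh_\gamma(T))$.

\end{document}
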